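# The Number of Jacobian Evaluations in the Adaptive Multi-step Levenberg–Marquardt Method at Singular Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive multi-step Levenberg–Marquardt (LM) method of Fan, Huang and Pan keeps an old Jacobian, for at most $t$ steps, while the ratio of actual to predicted reduction is large. We ask how many Jacobians this test saves when the local error bound fails. We take the LM parameter proportional to the residual norm and consider iterates that stay near a solution of order $\nu\ge3$. This means that, on the Lyapunov–Schmidt manifold, the residual grows like the $\nu$-th power of the distance to the solution set. With $K=\varepsilon^{-(1-2/\nu)}$, the method evaluates $O(K/t+\sqrt K)$ Jacobians while the residual exceeds $\varepsilon$. If the solution is isolated, the valley of the merit function is curved, and the iterates enter this valley, then the bound is attained and the number of iterations is of order $K$ for every $t$. So the ratio test can reduce the Jacobian count to its square root, but no further. The obstruction is one term of the predicted reduction. Deleting it and relaxing the cap gives a globally convergent method that needs only $O(\log(1/\varepsilon))$ Jacobians and, for fixed $t$, $O(K)$ function evaluations. It uses no knowledge of $\nu$ or of the rank.

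**Keywords** Nonlinear equations · Levenberg–Marquardt method · Jacobian reuse · Singular solution · Evaluation complexity

**Mathematics Subject Classification** 65H10 · 65K05 · 90C30

## 1 Introduction

Let $F:R^n\to R^m$ be smooth, with Jacobian $J$, and let $X^*$ be the solution set of

$$F(x)=0. \tag{1.1}$$

We write $F_k=F(x_k)$ and $J_k=J(x_k)$, and all norms are 2-norms. The Levenberg–Marquardt (LM) method solves (1.1) at a quadratic rate if the local error bound $\|F(x)\|\ge c\operatorname{dist}(x,X^*)$ holds [9, 17]. Under the same condition, $t$ steps with one Jacobian give order $t+1$ [6, 7].

Fan, Huang and Pan [8] let the algorithm choose the number of steps. Their trial step is

$$d_k=-(G_k^TG_k+\lambda_kI)^{-1}G_k^TF_k, \tag{1.2}$$

where $G_k$ is the most recent Jacobian. They keep $G_k$ and $\lambda_k$, for at most $t$ steps, as long as

$$r_k=\frac{Ared_k}{Pred_k}=\frac{\|F_k\|^2-\|F(x_k+d_k)\|^2}{\|F_k\|^2-\|F_k+G_kd_k\|^2} \tag{1.3}$$

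is at least a threshold $p_1$. Delayed Jacobian updates were also used in the LM code of [16].

Under the local error bound this test is eventually always passed, so the cap $t$ makes every decision (Proposition 3.9). The test can therefore matter asymptotically only where the error bound fails. This leads to our question: *how many Jacobians does the ratio test save at such solutions, and is $r_k$ the right quantity to test?*

We answer it for the LM parameter $\lambda=\mu\|F\|$ and for iterates that stay near a solution of order $\nu$ (Assumption 3.1). The rank of the Jacobian is arbitrary, and the solution need not be isolated. Every isolated solution of an analytic system with $\operatorname{rank}J=n-1$ has such an order. Put

$$a=1-2/\nu,\qquad K=\varepsilon^{-a}. \tag{1.4}$$

For $\nu\ge3$, the work done while $\|F_k\|>\varepsilon$ is as follows.

| Method | Jacobians | Function evaluations |
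|---|---|---|
| LM method ($t=1$) | $\Theta(K)$ | $\Theta(K)$ |
| Method of [8], $1\le t\le\infty$ | $\Theta(K/t+\sqrt K)$ | $\Theta(K)$ |
| Algorithm 2 below, $t$ fixed | $O(\log(1/\varepsilon))$ | $O(K)$ |

The upper bounds on Jacobians and the last row need no further assumptions. The two-sided bounds assume that the solution is isolated, that the valley of $\|F\|$ through it is curved, and that the iterates enter this valley. In that case, for rank $n-1$, we also find the leading constants.

The square root has a simple cause. By (1.2),

$$Pred_k=\|G_kd_k\|^2+2\lambda_k\|d_k\|^2. \tag{1.5}$$

With an old Jacobian the iterates still follow the curved valley, but they run slightly above its floor. At every step the linear model promises to remove this offset, and the curvature restores it. The promise is recorded in $\|G_kd_k\|^2$. Hence $r_k$ falls below $p_1$ while the old Jacobian is still moving the iterates along the valley as fast as a new one would. Algorithm 2 omits this term.

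The closest earlier results are of three kinds.

- LM methods have been analyzed under Hölderian error bounds, with one Jacobian per step [1] or per two steps [18]. For the exponents $1/\nu\le1/3$ that occur here, these analyses do not give a linear rate per Jacobian.
- The lazy methods of [4, 14] reuse a matrix but need the exact gradient at every iterate. Here that would be $J_k^TF_k$, whereas (1.2) uses only values of $F$ between Jacobians. Ending the reuse of a derivative by a sufficient decrease test is a known device; see, e.g., [5].
- At singular roots the chord method is sublinear [3], a modified Shamanskii method can be superlinear [12], and Newton's method may fail to converge if the singularity is irregular [10]. The effect of curved valleys on the LM method is discussed in [15].

We know of no earlier count of the Jacobians selected by the ratio test at singular solutions. Deflation [13] and homotopy endgames [11] converge faster at the singular roots they treat, but they enlarge the system or follow a homotopy. Our subject is descent methods that take only the steps (1.2).

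Section 2 states the algorithms and proves global convergence. Section 3 contains the counts. Section 4 treats double roots and relates them to the experiments of [8], and Section 5 concludes.

## 2 Two Adaptive Multi-step LM Algorithms and Global Convergence

Fix $0<p_0<p_2<p_1<p_3<1$, $0<c_2<1<c_1$ and $\mu_1\ge\mu_{\min}>0$. We assume throughout that $c_1c_2\le1$, as in the experiments of [8]. The iterations that share one Jacobian evaluation form a *cycle*, and the $i$-th cycle starts at iteration $k_i$. The first algorithm is that of [8] with exponent $\delta=1$, except that we also allow $t=\infty$.

**Algorithm 1.** Given $x_1$ and $1\le t\le\infty$, set $k=i=1$.

1. Set $k_i=k$, $G_k=J_k$ and $\lambda_k=\mu_k\|F_k\|$. Stop if $J_k^TF_k=0$.
2. Compute $d_k$ and $r_k$, with $r_k=0$ if $d_k=0$. Set $x_{k+1}=x_k+d_k$ if $r_k\ge p_0$, and $x_{k+1}=x_k$ otherwise. Stop if $F_{k+1}=0$.
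3. Set $\mu_{k+1}=c_1\mu_k$ if $r_k<p_2$, $\mu_{k+1}=\max\{c_2\mu_k,\mu_{\min}\}$ if $r_k>p_3$, and $\mu_{k+1}=\mu_k$ otherwise.
4. Let $s=k-k_i+1$. If $r_k\ge p_1$ and $s<t$, set $G_{k+1}=G_k$ and $\lambda_{k+1}=\lambda_k$, increase $k$ by one and go to Step 2. Otherwise increase $k$ and $i$ by one and go to Step 1.

**Algorithm 2.** Take $t<\infty$ and make two changes in Algorithm 1.

(a) Replace $r_k$ everywhere by

$$\hat r_k=\frac{Ared_k}{2\lambda_k\|d_k\|^2}. \tag{2.1}$$

(b) In Step 4, waive the requirement $s<t$ whenever

$$\|d_k\|\ge\tfrac12\|d_{k_i}\|\quad\text{and}\quad\|F_{k+1}\|\ge\tfrac12\|F_{k_i}\|. \tag{2.2}$$

In both algorithms $\|F_k\|$ is nonincreasing, and each cycle needs one matrix factorization. By (1.5), $\hat r_k\ge r_k$ whenever $r_k\ge0$. The singular value decomposition (SVD) of $G_k$ gives

$$\|d_k\|\le\frac{\|F_k\|}{2\sqrt{\lambda_k}}. \tag{2.3}$$

**Lemma 2.1** *Suppose $J$ is Lipschitz with constant $L$ on a convex set containing the iterates and trial points. Then both algorithms satisfy $\mu_{k_i}\le\mu_{\max}$ for all $i$, where $\mu_{\max}$ does not depend on $t$ or $x_1$.*

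*Proof* Let $k=k_i$. Since $\|F_k+J_kd_k\|\le\|F_k\|$, Taylor's formula and (2.3) give

$$Pred_k-Ared_k\le L\|F_k\|\|d_k\|^2+\frac{L^2}4\|d_k\|^4\le2\lambda_k\|d_k\|^2\Big(\frac L{2\mu_k}+\frac{L^2}{32\mu_k^2}\Big).$$

By (1.5), there is $\bar\mu\ge\mu_{\min}$ such that $\mu_{k_i}\ge\bar\mu$ implies $\hat r_{k_i}\ge r_{k_i}>p_3$.

Only the last iteration of a cycle can increase $\mu$. If $\mu_{k_i}\ge\bar\mu$, it follows that $\mu_{k_{i+1}}\le\max\{c_1c_2\mu_{k_i},c_1\mu_{\min}\}$. Otherwise $\mu_{k_{i+1}}\le c_1\bar\mu$. Hence we may take $\mu_{\max}=\max\{\mu_1,c_1\bar\mu\}$. □

Algorithm 2 has the global property proved for Algorithm 1 in [8, Theorem 2.2].

**Theorem 2.2** *If $F$ and $J$ are Lipschitz on $R^n$, then Algorithm 2 either stops at a stationary point of $\|F\|^2$ or satisfies $\liminf_{k\to\infty}\|J_k^TF_k\|=0$.*

*Proof* Suppose the algorithm does not stop. An iteration with $\hat r_k\ge p_1$ and (2.2) reduces $\|F\|^2$ by at least $p_1\lambda_{k_i}\|d_{k_i}\|^2/2>0$. So every cycle is finite.

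Infinitely many of the steps $d_{k_i}$ are accepted, since otherwise $\mu_{k_i}\to\infty$. Along these steps $\lambda_k\|d_k\|^2\le Ared_k/(2p_0)\to0$. If $\kappa$ bounds $\|J\|$, then for $k=k_i$,

$$\|J_k^TF_k\|\le(\kappa^2+\mu_{\max}\|F_1\|)\|d_k\|,\qquad\|J_k^TF_k\|\le\kappa\lambda_k/\mu_{\min}.$$

Thus $\|J_k^TF_k\|^3=O(\lambda_k\|d_k\|^2)\to0$ along the accepted steps $d_{k_i}$. □

## 3 Local Complexity

We first describe the beginning of a cycle, then follow the ratio along the cycle, and finally count the cycles.

Let $x^*\in X^*$ and $q=\operatorname{rank}J(x^*)$. Let $P$ be the orthogonal projector onto the range of $J(x^*)$. Near $x^*$, the set

$$\mathcal V=\{x:PF(x)=0\}$$

is the manifold of the classical Lyapunov–Schmidt reduction. Its tangent space at $x^*$ is $\ker J(x^*)$. We regard it as the floor of the valley of $\|F\|$.

**Assumption 3.1** The solution $x^*$ has *order* $\nu$, where $\nu\ge2$ is an integer. That is, $F$ is of class $C^{\nu+1}$ near $x^*$, and there are $\kappa_1,\kappa_2>0$ with

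$$\kappa_1\operatorname{dist}(x,X^*)^\nu\le\|F(x)\|\le\kappa_2\operatorname{dist}(x,X^*)^\nu\quad\text{for all }x\in\mathcal V\text{ near }x^*. \tag{3.1}$$

For smooth $F$, this holds if the first nonzero Taylor term of $F|_{\mathcal V}$ has degree $\nu$ and no nonzero real root. In particular it holds, for some $\nu$, at every isolated solution of an analytic system with $q=n-1$, because $\mathcal V$ is then an analytic curve.

**Assumption 3.2** All iterates satisfy $\|x_k-x^*\|\le b$, where $b>0$ is sufficiently small in terms of $F$, $x^*$ and the parameters other than $t$.

A similar assumption is made in [8]. If $x^*$ is isolated, it holds for every $x_1$ close enough to $x^*$. Indeed, by (2.3) all steps are then shorter than $b/2$, and $\|F\|>\|F_1\|$ on the shell $b/2\le\|x-x^*\|\le b$.

For $0<\varepsilon\le1/2$, define

$$N_J(\varepsilon)=\#\{i:\|F_{k_i}\|>\varepsilon\},\qquad N_F(\varepsilon)=\#\{k:\|F_k\|>\varepsilon\}.$$

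Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, are independent of $t$, $b$, $x_1$ and the cycle. The symbol $o(1)$ denotes a quantity that tends to zero, uniformly, as the first point of the cycle tends to $x^*$.

### 3.1 Properties of the First Step of a Cycle

Fix a cycle, and let $z_0$, $G=J(z_0)$ and $\lambda$ be its first point, its Jacobian and its LM parameter. Put

$$\eta=\|F(z_0)\|,\qquad\rho=\eta^{1/\nu},\qquad\sigma=\eta/\rho=\rho^{\nu-1}.$$

Lemma 2.1 gives $\lambda\asymp\eta$. With $M=(G^TG+\lambda I)^{-1}G^T$, define

$$d_j=-MF(z_j),\qquad z_{j+1}=z_j+d_j.$$

The indices $j,l\ge0$ always count from the start of the cycle, also in $Ared_j$, $Pred_j$ and the ratios. The algorithm follows the sequence $z_j$ until the cycle ends.

Write the full SVD as $G=U_1\Sigma_1V_1^T+U_2\Sigma_2V_2^T$, where $\Sigma_1$ contains the $q$ largest singular values. Empty blocks are omitted. We use the coordinates

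$$\Phi(x)=(y,u)=\big(U_1^TF(x),\,V_2^T(x-x^*)\big).$$

Since $\|\Sigma_1^{-1}\|=O(1)$, the map $\Phi$ is a diffeomorphism on a ball around $x^*$ that does not depend on the cycle. Its image contains a fixed ball around $0$, and the derivatives of $\Phi$ and $\Phi^{-1}$ up to order $\nu+1$ are uniformly bounded. Define

$$\varphi(y,u)=U_2^TF(\Phi^{-1}(y,u)),\qquad g(u)=\varphi(0,u),\qquad Z=g^{-1}(0).$$

Let $(y_j,u_j)=\Phi(z_j)$ and $\varphi_j=\varphi(y_j,u_j)$, so that $\|F(z_j)\|^2=\|y_j\|^2+\|\varphi_j\|^2$. The identity $U_2^TG=\Sigma_2V_2^T$ gives

$$\partial_y\varphi(y_0,u_0)=0,\qquad\partial_u\varphi(y_0,u_0)=\Sigma_2. \tag{3.2}$$

With $e_j=V_2^Td_j=u_{j+1}-u_j$, the iteration becomes

$$V_1^Td_j=-(\Sigma_1^2+\lambda I)^{-1}\Sigma_1y_j,\qquad e_j=-(\Sigma_2^T\Sigma_2+\lambda I)^{-1}\Sigma_2^T\varphi_j, \tag{3.3}$$

$$y_{j+1}=Ry_j+U_1^TE_jd_j, \tag{3.4}$$

where $R=\lambda(\Sigma_1^2+\lambda I)^{-1}=O(\eta)$ and $E_j=\int_0^1\big(J(z_j+\xi d_j)-G\big)\,d\xi$.

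Put $h=\|e_0\|$. We call the cycle a *valley cycle* if $\|\varphi_0\|\ge\eta/3$.

**Lemma 3.3** *Under Assumptions 3.1 and 3.2, the following hold.*

(i) *$g''(u)=O(\operatorname{dist}(u,Z)^{\nu-2})$ near $0$, $\operatorname{dist}(u_0,Z)=O(\rho)$, $\|\Sigma_2\|=O(\sigma)$ and $\|M\|=O(1/\rho)$.*

(ii) *In a valley cycle, $h\asymp\sigma$.*

(iii) *If $\nu\ge3$ and the cycle is not a valley cycle, then $\|F(z_1)\|<\eta/2$ and both algorithms accept $d_0$.*

(iv) *For every $\nu\ge2$, either $\|F(z_1)\|<\eta/2$ or $\|d_0\|\ge c\sigma$.*

*Proof* Let $x=\Phi^{-1}(0,u)$. Then $PF(x)=(P-U_1U_1^T)F(x)$, and $\|P-U_1U_1^T\|=o(1)$. The map $PF$ is a submersion into the range of $J(x^*)$, so some $x'\in\mathcal V$ satisfies $\|x'-x\|=o(1)\|F(x)\|$. Since $F$ is Lipschitz,

$$\|F(x')\|=(1+o(1))\|F(x)\|,\qquad\operatorname{dist}(x',X^*)=(1+o(1))\operatorname{dist}(x,X^*). \tag{3.5}$$

By (3.1), $\|g(u)\|\asymp\operatorname{dist}(u,Z)^\nu$ on a fixed neighborhood of $0$. Hence the derivatives of $g$ of order less than $\nu$ vanish on $Z$ there. This gives $g'(u)=O(\operatorname{dist}(u,Z)^{\nu-1})$ and the bound on $g''$.

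By (3.2),

$$\varphi_0=g(u_0)+O(\eta^2),\qquad\Sigma_2=g'(u_0)+O(\eta). \tag{3.6}$$

So $\operatorname{dist}(u_0,Z)=O(\rho)$ and $\|\Sigma_2\|=O(\sigma)$. Also $\|M\|=O(1+\sigma/\lambda)=O(1/\rho)$, which proves (i).

In a valley cycle $\|g(u_0)\|\asymp\eta$. A nearest point $\bar u\in Z$ therefore satisfies $\|u_0-\bar u\|\asymp\rho$. Apply Euler's identity to the leading Taylor term of $g$ at $\bar u$, which is homogeneous of degree $\nu$. With (3.6), we get

$$\Sigma_2(u_0-\bar u)=\nu\varphi_0+O(\rho\eta). \tag{3.7}$$

Taking the inner product with $\varphi_0$ shows that $\|\Sigma_2^T\varphi_0\|\ge c\eta^2/\rho=c\eta\sigma$. Since $\|\Sigma_2\|^2=O(\eta)$, (ii) follows from (3.3) and (i).

In any other cycle,

$$\|F(z_0)+Gd_0\|\le\|Ry_0\|+\|\varphi_0\|\le\eta/3+O(\eta^2),$$

and $F(z_1)=F(z_0)+Gd_0+O(\|d_0\|^2)$. If $\nu\ge3$, then $\|d_0\|^2=O(\sigma^2)=o(1)\eta$. Thus $\|F(z_1)\|<\eta/2$ and $r_0=1+o(1)$, which proves (iii).

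Finally, let $\|d_0\|<c\sigma$ with $c$ small. By (ii), the cycle is not a valley cycle. Since $\sigma^2\le\eta$, the same estimates give (iv). □

If $G^TF(z_0)=0$ with $\eta>0$, then $d_0=0$, contrary to (iv). So near $x^*$ the algorithms can stop only at a solution.

### 3.2 The Actual and Predicted Reductions Along a Cycle

Let $\nu\ge3$ and consider a valley cycle. We shall often use the relations $\lambda\asymp\eta\asymp\rho h$ and $h=O(\rho^2)$. Define

$$v=V_2e_0/h,\qquad\tau_j=\rho+(j+1)h/\rho.$$

The next lemma shows that the actual reduction stays nearly constant for a number of steps of order $\rho/h$, although the predicted reduction may grow.

**Lemma 3.4** *Let Assumptions 3.1 and 3.2 hold with $\nu\ge3$. There is $\theta\in(0,1)$ such that, in every valley cycle and for every $j\ge0$ with $\tau_j\le\theta$,*

$$d_j=hv+O(\tau_jh),\qquad\varphi_j=\varphi_0+O(\tau_j\eta), \tag{3.8}$$

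$$y_{j+1}=(j+\tfrac12)h^2\big(U_1^TF''(z_0)[v,v]+O(\tau_j)\big), \tag{3.9}$$

$$Pred_j=(\|y_j\|^2+2\lambda h^2)(1+O(\tau_j)), \tag{3.10}$$

$$Ared_j=\begin{cases}\|y_0\|^2+2\lambda h^2(1+O(\tau_0)),&j=0,\\2\lambda h^2(1+O(\tau_j)),&j\ge1.\end{cases} \tag{3.11}$$

*Proof* The constants below do not depend on $j$ or $\theta$.

*Step 1: the size of the steps.* We prove (3.8) and $\|d_j\|\le2h$ by induction. Suppose $\|d_l\|\le2h$ for $l<j$. Then $\|E_l\|\le C(l+1)h$ for $l<j$. If $\|y_l\|\le\eta$, then $Ry_l=O(\eta^2)=O(\rho^2h^2)$, and (3.4) gives

$$\|y_{l+1}\|\le C(l+1)h^2\le C\theta\rho h\le\eta \tag{3.12}$$

for small $\theta$. Hence the points $(y_l,u_l)$, $l\le j$, lie in the convex set

$$B_j=\{(y,u):\|y\|\le\eta,\ \|u-u_0\|\le2(j+1)h\}.$$

Since $(j+1)h\le\rho$, we have $\operatorname{dist}(u,Z)=O(\rho)$ on $B_j$. Also $\partial_u\varphi(y,u)=g'(u)+O(\eta)$ there. By (3.2), (3.6) and Lemma 3.3(i), on $B_j$,

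$$\partial_y\varphi=O((j+1)h),\qquad\partial_u\varphi-\Sigma_2=O\big(\eta+\rho^{\nu-2}(j+1)h\big)=O(\tau_jh). \tag{3.13}$$

It follows that $\varphi_j-\varphi_0=O(\rho\eta+jh^2)=O(\tau_j\eta)$. Now (3.3) gives

$$e_j-e_0=O(\tau_j\eta/\rho)=O(\tau_jh),\qquad V_1^Td_j=O(\eta)=O(\rho h).$$

This proves (3.8), and $\|d_j\|\le2h$ for small $\theta$. Consequently (3.12) also holds for $l=j$, and $(y_{j+1},u_{j+1})\in B_j$.

*Step 2: the offset from the valley floor.* By (3.8),

$$z_j+\xi d_j-z_0=(j+\xi)hv+O((j+1)h\tau_j),\qquad0\le\xi\le1.$$

Thus $E_j=(j+\frac12)hF''(z_0)[v,\cdot]+O((j+1)h\tau_j)$. Substituting this and $Ry_j=O(\rho^2h^2)$ into (3.4) gives (3.9).

*Step 3: the offset changes slowly.* Let $D_l=\|y_{l+1}-y_l\|$. We claim that

$$D_l=O(h^2),\qquad1\le l\le j. \tag{3.14}$$

For $l=1$ this follows from (3.12). For $0\le l\le j$, (3.13) gives

$$\varphi_{l+1}-\varphi_l=\Sigma_2e_l+O\big(\tau_lh^2+(l+1)hD_l\big). \tag{3.15}$$

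In particular $\|\varphi_{l+1}-\varphi_l\|\le C(h^2+\rho D_l)$. By (3.3),

$$\|d_{l+1}-d_l\|\le CD_l+\frac C\rho\|\varphi_{l+1}-\varphi_l\|\le C(D_l+h^2/\rho).$$

For $l<j$, subtract two consecutive instances of (3.4):

$$y_{l+2}-y_{l+1}=U_1^TE_{l+1}(d_{l+1}-d_l)+U_1^T(E_{l+1}-E_l)d_l+O(\eta^2).$$

Here $E_{l+1}=O(\rho)$ and $E_{l+1}-E_l=O(h)$. Hence

$$D_{l+1}\le C\rho D_l+Ch^2\le\tfrac12D_l+Ch^2,$$

which proves (3.14).

*Step 4: the reductions.* We have $(j+1)hD_j=O(\rho h^2)$. For $j\ge1$ this follows from (3.14), and for $j=0$ from $D_0\le2\eta$. So (3.15) becomes $\varphi_{j+1}-\varphi_j=\Sigma_2e_j+O(\tau_jh^2)$.

By (3.3), $-\varphi_j^T\Sigma_2e_j=\|\Sigma_2e_j\|^2+\lambda\|e_j\|^2$. Since $h^2/\lambda=O(\tau_j)$, we obtain

$$\|\varphi_j\|^2-\|\varphi_{j+1}\|^2=2\lambda\|e_j\|^2+O(h^4+\tau_j\eta h^2)=2\lambda h^2(1+O(\tau_j)).$$

For $j\ge1$, (3.12) and (3.14) give

$$\big|\|y_j\|^2-\|y_{j+1}\|^2\big|\le C(j+1)h^4=O(\tau_j\lambda h^2).$$

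For $j=0$, we have $\|y_1\|^2=O(h^4)=O(\tau_0\lambda h^2)$. This proves (3.11).

Finally, (3.3) gives

$$Pred_j=\|y_j\|^2-\|Ry_j\|^2+\|\Sigma_2e_j\|^2+2\lambda\|e_j\|^2,$$

and (3.10) follows. □

### 3.3 Upper Bounds on the Number of Evaluations

With $a$ and $K$ as in (1.4), we have

$$\lambda\sigma^2\asymp\eta^{2+a},\qquad\sqrt\lambda/\sigma\asymp\eta^{-a/2}. \tag{3.16}$$

We count by dyadic levels of the residual. Among cycles, or iterations, that start with $\|F\|\in(\zeta/2,\zeta]$ and reduce $\|F\|^2$ by at least $\Delta$ each, there are at most $\zeta^2/\Delta$.

**Theorem 3.5** *Under Assumptions 3.1 and 3.2 with $\nu\ge3$, Algorithm 1 satisfies*

$$N_J(\varepsilon)\le C\big(K/t+\sqrt K\big)\qquad\text{for all }1\le t\le\infty.$$

*Proof* Consider a valley cycle, and let $j+1\le\gamma\sqrt\lambda/h$ for a small constant $\gamma>0$. Then $\tau_j=O(\rho+\sqrt\eta/\rho)=o(1)$. For $j\ge1$, (3.12) gives $\|y_j\|^2\le C\gamma^2\lambda h^2$. By (3.10) and (3.11), we can fix $\gamma$ so that $r_j>p_1$ and $Ared_j\ge\lambda h^2$ for all these $j$, including $j=0$.

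The cycle thus contains at least $\min\{t,\lfloor\gamma\sqrt\lambda/h\rfloor\}$ such steps. By (3.16), it reduces $\|F\|^2$ by at least

$$c\min\{t\eta^{2+a},\eta^{2+a/2}\}.$$

By Lemma 3.3(iii), so does every other cycle. Hence $O(\zeta^{-a}/t+\zeta^{-a/2})$ cycles start at level $\zeta$. Summing over the levels proves the result. □

**Theorem 3.6** *Under Assumptions 3.1 and 3.2 with $\nu\ge2$, Algorithm 2 satisfies*

$$N_J(\varepsilon)\le C\log(1/\varepsilon),\qquad N_F(\varepsilon)\le C\big(K+t\log(1/\varepsilon)\big).$$

*Proof* We consider two cases for $N_J$.

*Case 1: $\nu\ge3$.* We show that every cycle reduces $\|F\|^2$ by at least $c\eta^2$. By Lemma 3.3(iii), only valley cycles need attention. After decreasing $\theta$, Lemma 3.4 gives, whenever $\tau_j\le\theta$,

$$\hat r_j>p_1,\qquad Ared_j\ge\lambda h^2,\qquad\|d_j\|\ge\tfrac12\|d_0\|.$$

By (2.2), the cycle can end at such a $j$ only if $\|F(z_{j+1})\|<\eta/2$, and then the claim holds. Otherwise the cycle contains all steps with $\tau_j\le\theta$. There are at least $\theta\rho/(2h)$ of them. Together they reduce $\|F\|^2$ by at least $\theta\rho\lambda h/2\asymp\eta^2$.

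*Case 2: $\nu=2$.* Now $\sigma^2=\eta$. By Lemma 3.3(iv), a cycle whose first step is accepted reduces $\|F\|^2$ by at least $c\eta^2$. A rejected first step ends the cycle and multiplies $\mu$ by $c_1$. By Lemma 2.1, the number of consecutive cycles of this kind is bounded.

In both cases $O(1)$ cycles start at each level, which proves the bound on $N_J$.

Call an iteration *extra* if $s\ge t$ and the Jacobian is kept after it. Each cycle has at most $t$ other iterations. If a cycle contains an extra iteration $k$, then $\|F(z_1)\|\ge\eta/2$, so $\|d_0\|\ge c\sigma$ by Lemma 3.3(iv). By (2.1), (2.2) and (3.16),

$$Ared_k\ge\tfrac12p_1\lambda\|d_0\|^2\ge c\|F_k\|^{2+a}.$$

So $O(\zeta^{-a})$ extra iterations start at level $\zeta$. Their total number is $O(K)$ if $\nu\ge3$, and $O(\log(1/\varepsilon))$ if $\nu=2$. □

### 3.4 The Exact Count for Algorithm 1

We say that the valley is *curved* if $\ker J(x^*)\ne\{0\}$ and

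$$PF''(x^*)[w,w]\ne0\quad\text{for all }0\ne w\in\ker J(x^*). \tag{3.17}$$

This means that $\mathcal V$ has nonzero normal curvature at $x^*$ in every direction.

**Theorem 3.7** *Let Assumptions 3.1 and 3.2 hold with $\nu\ge3$. Suppose that $x^*$ is isolated, that (3.17) holds, and that some cycle of Algorithm 1 is a valley cycle. Then $x_k\to x^*$ and, for all sufficiently small $\varepsilon$,*

$$N_F(\varepsilon)\asymp K,\qquad N_J(\varepsilon)\asymp K/t+\sqrt K, \tag{3.18}$$

*with constants independent of $1\le t\le\infty$.*

*Suppose in addition that $\ker J(x^*)$ is spanned by a unit vector $w$. Put*

$$\alpha=\lim_{\mathcal V\ni x\to x^*}\frac{\|F(x)\|}{\|x-x^*\|^\nu},\qquad\beta=\|PF''(x^*)[w,w]\|.$$

*Then, as $\varepsilon\to0$ with $t$ fixed,*

$$N_F(\varepsilon)\sim\frac{\mu_{\min}K}{\nu(\nu-2)\alpha^{2/\nu}},\qquad N_J(\varepsilon)\sim\begin{cases}N_F(\varepsilon)/t,&t<\infty,\\[1ex]\dfrac{\beta}{(\nu-2)\alpha^{1/\nu}}\sqrt{\dfrac{2p_1K}{(1-p_1)\mu_{\min}}},&t=\infty.\end{cases} \tag{3.19}$$

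*Proof* Let the $i$-th cycle be a valley cycle, and put $\beta_i=\|U_1^TF''(z_0)[v,v]\|$. The unit vector $v$ is within $o(1)$ of $\ker J(x^*)$, so $\beta_i\asymp1$ by (3.17). Define

$$T_i=\frac1{\beta_ih}\sqrt{\frac{2(1-p_1)\lambda}{p_1}}\asymp\eta^{-a/2}.$$

For $j\le2T_i$ we have $\tau_j=o(1)$, and (3.9)–(3.11) give

$$r_j=\Big(1+\frac{1-p_1}{p_1}\,\frac{j^2}{T_i^2}\Big)^{-1}+o(1). \tag{3.20}$$

The main term is strictly decreasing in $j/T_i$ and equals $p_1$ at $j=T_i$. Therefore the length of the cycle is

$$s_i=(1+o(1))\min\{t,T_i\}. \tag{3.21}$$

All its ratios exceed $p_2$, and $r_0>p_3$. So all its steps are accepted, and $\mu_{k_{i+1}}\le\max\{c_2\mu_{k_i},\mu_{\min}\}$.

Next we pass to the following cycle. By (3.8) and (3.12),

$$\|y_{s_i}\|=O(s_ih^2)=o(1)\eta,\qquad\|F(z_{s_i})\|\ge\eta/4.$$

The projector $U_1U_1^T$ is a Lipschitz function of $z_0$, because the $q$ largest singular values are separated from the others. The vector $y_0$ of the following cycle therefore has norm

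$$O(s_ih^2+s_ih\eta)=O(s_ih^2)=o(1)\eta.$$

That cycle is again a valley cycle, and its values of $\eta$, $h$ and the length are comparable with the present ones. By induction all later cycles are valley cycles, and eventually $\mu_k=\mu_{\min}$.

In each later cycle,

$$\|y_0\|^2=O(s_i^2h^4)=o(1)\,s_i\lambda h^2,$$

since $s_ih^2/\lambda=O(h/\sqrt\lambda)=o(1)$. Write $\eta_i=\|F_{k_i}\|$. Summing (3.11) over the cycle gives $\eta_i^2-\eta_{i+1}^2=(2+o(1))s_i\lambda h^2=o(1)\eta_i^2$. Hence

$$\eta_i-\eta_{i+1}=(1+o(1))\mu_{k_i}s_ih^2,\qquad\eta_{i+1}=(1+o(1))\eta_i. \tag{3.22}$$

As $h^2\asymp\eta_i^{1+a}$, this forces $\eta_i\to0$. Since $x^*$ is isolated, $x_k\to x^*$.

By (3.21) and (3.22),

$$s_i\asymp(\eta_i-\eta_{i+1})\eta_i^{-1-a},\qquad1\asymp(\eta_i-\eta_{i+1})\big(\eta_i^{-1-a}/t+\eta_i^{-1-a/2}\big).$$

Sum these relations over $\eta_i>\varepsilon$. Since $\eta_{i+1}/\eta_i\to1$, the sums may be replaced by integrals. This proves (3.18).

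Now let $q=n-1$. The limit $\alpha$ exists and is positive by (3.1) and Taylor's formula on the curve $\mathcal V$. The coordinate $u$ is a scalar, $\bar u=0$, and $\|\varphi_0\|\sim\eta$. Moreover $\|\Phi^{-1}(0,u_0)-x^*\|\sim|u_0|$. So (3.5) and (3.6) give $\eta\sim\alpha|u_0|^\nu$.

By (3.7), $|\Sigma_2^T\varphi_0|\sim\nu\eta^2/|u_0|$. Since $\|\Sigma_2\|^2=o(1)\lambda$, (3.3) yields

$$h\sim\frac{\nu\alpha^{1/\nu}}{\mu_{\min}}\eta^{1-1/\nu}.$$

Also $\beta_i\to\beta$. Substitution into (3.22) gives

$$s_i\sim\frac{\mu_{\min}}{\nu^2\alpha^{2/\nu}}\,\frac{\eta_i-\eta_{i+1}}{\eta_i^{1+a}},\qquad\frac{s_i}{T_i}\sim\frac{\beta}{\nu\alpha^{1/\nu}}\sqrt{\frac{p_1}{2(1-p_1)\mu_{\min}}}\;\frac{\eta_i-\eta_{i+1}}{\eta_i^{1+a/2}}.$$

If $t<\infty$, then $s_i=t$ for large $i$. If $t=\infty$, then $s_i/T_i\to1$. Summing as before, with $a=(\nu-2)/\nu$, gives (3.19). □

For example, take $F(\xi_1,\xi_2)=(\xi_2-\xi_1^2,\ \xi_1^3)^T$, $p_1=1/2$ and $\mu_{\min}=1$. Then $\nu=3$, $\alpha=1$ and $\beta=2$. From a point of the valley near $0$, the LM method needs asymptotically $\frac13\varepsilon^{-1/3}$ Jacobians. Algorithm 1 without a cap needs $2\sqrt2\,\varepsilon^{-1/6}$, and Algorithm 2 needs $O(\log(1/\varepsilon))$.

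The first cycle is a valley cycle, for any $t$, if $x_1$ is near $x^*$, $F_1\neq0$ and $\|PF_1\|\le\|F_1\|/2$. For finite $t$ and $0<q<n$, a valley cycle is also reached from almost every direction.

**Proposition 3.8** *Let $x^*$ be an isolated solution of order $\nu\ge3$, and let $t<\infty$. Let $\Pi$ be the orthogonal projector onto $\ker J(x^*)$, and suppose $J(x^*)w\ne0$ and $\Pi w\ne0$. Then, for all sufficiently small $\zeta>0$, Algorithm 1 started at $x_1=x^*+\zeta w$ has a valley cycle.*

*Proof* In this proof the constants may depend on $t$ and $w$. Suppose there is no valley cycle. By Lemma 3.3(iii), each cycle at least halves $\|F\|$. So the iterates converge to $x^*$ or stop there.

In the first cycle, $\lambda\asymp\|F_1\|\asymp\zeta$ and $\|\Sigma_2\|=O(\zeta)$. Hence $M=O(1)$ and $I-MG=\Pi+O(\zeta)$. Since $F_1=\zeta Gw+O(\zeta^2)$, we get

$$x_2=x^*+\zeta\Pi w+O(\zeta^2),\qquad\|F_2\|=O(\zeta^2).$$

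The remaining steps of the first cycle have total length $O(\zeta^2)$. By Lemma 3.3(i), each step of the $i$-th cycle has length $O(\|F_{k_i}\|^{1-1/\nu})$. All later cycles together therefore move the iterate by $O(\zeta^{2-2/\nu})=o(\zeta)$. This contradicts convergence to $x^*$. □

### 3.5 Convergence Under the Local Error Bound

The changes in Algorithm 2 cost nothing in the regime studied in [8].

**Proposition 3.9** *Suppose that $F$ is of class $C^2$ and $\|F(x)\|\ge\kappa\operatorname{dist}(x,X^*)$ near $x^*$, with $\kappa>0$. Let $t<\infty$, and let Assumption 3.2 hold with $b$ small, now also in terms of $t$. Then Algorithms 1 and 2 generate the same iterates. Unless a solution is reached, every cycle has exactly $t$ iterations, and*

$$\|F_{k_{i+1}}\|=O(\|F_{k_i}\|^{t+1}),$$

*with a constant that may depend on $t$.*

*Proof* The coordinates of Section 3.1 and (3.2)–(3.4) remain available. Let $x=\Phi^{-1}(0,u)$ with $u$ small, and let $\bar x$ be a nearest solution. Since $U_2^TJ$ is small near $x^*$,

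$$\kappa\|x-\bar x\|\le\|F(x)\|=\|U_2^T(F(x)-F(\bar x))\|\le\tfrac\kappa2\|x-\bar x\|.$$

Thus $g=0$ near $0$; compare [2]. It follows that $\varphi(y,u)=O(\|y\|)$, $\Sigma_2=O(\eta)$ and $M=O(1)$.

By induction on $j<t$, we have $d_j=O(\|F(z_j)\|)$ and $E_j=O(\eta)$, and (3.4) gives

$$\|F(z_{j+1})\|\le C\|y_{j+1}\|\le C\eta\|F(z_j)\|.$$

Since $Pred_j\le\|F(z_j)\|^2$, we obtain $\hat r_j\ge r_j\ge1-C\eta^2>p_3$. The second inequality in (2.2) fails. So both algorithms accept $t$ steps, make the same updates of $\mu$, and then end the cycle. □

## 4 Double Roots and the Published Numerical Results

The experiments in [8] use $t=10$, $p_1=1/2$, $p_2=1/4$ and $\mu_1=10^{-5}$. In most runs the method takes only about four steps per Jacobian, and it uses about half as many Jacobians as the LM method. We show that both numbers arise at double roots, independently of $F$. The scalar recurrence in the proof is that of the chord method [3, 12]; our addition is its interaction with the ratio test.

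**Theorem 4.1** *Let $F$ be of class $C^3$ near $x^*\in X^*$. Suppose that $\ker J(x^*)$ is spanned by a unit vector $v$, and that $H=F''(x^*)[v,v]$ is not in the range of $J(x^*)$. Let $p_1=1/2$, $p_2=1/4$ and $t\ge4$. There is $\gamma>0$ with the following property. If*

$$x_1=x^*+\zeta v+w,\qquad w\perp v,\qquad\|w\|\le\gamma\zeta^2, \tag{4.1}$$

*and $\zeta>0$ and $\mu_1$ are sufficiently small, then every cycle of Algorithm 1 has exactly four iterations, and*

$$\frac{\|x_{k_{i+1}}-x^*\|}{\|x_{k_i}-x^*\|}=\frac{8463}{32768}+O(\zeta+\sqrt{\mu_1}).$$

*For $t=1$, the quotient is $\frac12+O(\zeta+\sqrt{\mu_1})$. The implied constants depend only on $F$ and $x^*$.*

*Proof* Let $x^*=0$ and $\omega=\zeta+\sqrt{\mu_1}$. Choose $\gamma\le1$ with $\gamma\|J(0)\|\le\|H\|/10$. In the first cycle,

$$\lambda=O(\mu_1\zeta^2),\qquad G=J(0)+\zeta F''(0)[v,\cdot]+O(\zeta^2).$$

Since $H$ is not in the range of $J(0)$,

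$$\|G(\xi v+w')\|\ge c(\zeta|\xi|+\|w'\|)\quad\text{for all }\xi\in R,\ w'\perp v. \tag{4.2}$$

Define $\xi_0=1$ and $\xi_{j+1}=\xi_j-\xi_j^2/2$. Then

$$\xi_1=\tfrac12,\qquad\xi_2=\tfrac38,\qquad\xi_3=\tfrac{39}{128},\qquad\xi_4=\tfrac{8463}{32768}.$$

Let $j\le3$. Suppose $z_j=(\xi_j+O(\omega))\zeta v+w_j$ with $w_j\perp v$ and $w_j=O(\zeta^2)$, which is true for $j=0$. With $\bar d_j=-\frac12\xi_j^2\zeta v-w_j$, we have

$$F(z_j)=\tfrac12\xi_j^2\zeta^2H+J(0)w_j+O(\omega\zeta^2)=-G\bar d_j+O(\omega\zeta^2).$$

The step $d_j$ minimizes $\|F(z_j)+Gd\|^2+\lambda\|d\|^2$. Comparison with $\bar d_j$ gives $F(z_j)+Gd_j=O(\omega\zeta^2)$. Hence $G(d_j-\bar d_j)=O(\omega\zeta^2)$. By (4.2),

$$z_{j+1}=(\xi_{j+1}+O(\omega))\zeta v+w_{j+1},\qquad w_{j+1}\perp v,\qquad w_{j+1}=O(\omega\zeta^2). \tag{4.3}$$

Therefore $F(z_j)=\frac12\xi_j^2\zeta^2H+O(\omega\zeta^2)$ for $1\le j\le4$. Also $\|F(z_0)\|\ge(\frac25-O(\omega))\zeta^2\|H\|$. It follows that

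$$r_0\ge1-\tfrac{25}{256}-O(\omega),\qquad r_j=1-(\xi_{j+1}/\xi_j)^4+O(\omega)\quad(j=1,2,3).$$

The main terms of $r_1$, $r_2$ and $r_3$ are $0.683\ldots$, $0.564\ldots$ and $0.483\ldots$, respectively. For small $\omega$, all four steps are accepted, $\mu$ does not increase, and the fourth step ends the cycle.

By (4.3), the point $z_4$ again satisfies (4.1), with a smaller $\zeta$. So the argument applies to every cycle. For $t=1$, use $z_1$ in place of $z_4$. □

Up to the error terms, the theorem predicts four function evaluations per Jacobian. It also predicts that the LM method needs $\log(32768/8463)/\log2\approx1.95$ times as many Jacobians. Table 1 lists all runs from $100x_0$ in [8, Table 1].

**Table 1** Counts reported in [8] for the problems with rank $n-1$

| Problem | 1 | 2 | 4 | 5 | 9 | 10 | 12 | 13 | 14 |
|---|---|---|---|---|---|---|---|---|---|
| LM, Jacobians | 21 | 16 | 22 | 8 | 9 | 10 | 23 | 17 | 24 |
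| Adaptive, Jacobians | 10 | 8 | 11 | 47 | 4 | 4 | 12 | 9 | 13 |
| Adaptive, function evaluations | 40 | 32 | 43 | 250 | 20 | 20 | 46 | 34 | 46 |

Except for Problem 5, the counts are close to both predictions. This is only a consistency check. These runs start far from the solution, the exponent $\delta$ used in them is not reported, and we have not verified the hypotheses of Theorem 4.1 for them. We report no new experiments.

## 5 Conclusion

We counted the Jacobians that the adaptive multi-step LM method with $\lambda=\mu\|F\|$ evaluates near singular solutions. At a double root, with the thresholds of [8], small $\mu_1$ and a start close to the null direction, it takes exactly four steps per Jacobian. In a curved valley at an isolated solution of order at least three, the uncapped method reduces the Jacobian count to the order of its square root, and no cap does better. Removing $\|G_kd_k\|^2$ from the predicted reduction, and waiving the cap under (2.2), makes the count logarithmic. The order of the number of function evaluations in that setting does not increase.

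These results are asymptotic, and the neighborhood in Section 3 depends on $\mu_{\min}$. In the example after Theorem 3.7, the cycle length $T_i$ is large only when $\|F\|^{1/3}\ll\mu_{\min}^3$. The predicted savings therefore call for a moderate $\mu_{\min}$, not the value $10^{-8}$ used in [8]. The exponents $1<\delta\le2$, and solutions that have no order in the sense of (3.1), are not covered.
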